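# Disjoint Paths in Planar Digraphs with Congestion 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the *maximum disjoint paths* problem in *directed* planar graphs. The input is a planar digraph and $k$ ordered pairs of nodes, and the goal is to join as many pairs as possible by disjoint directed paths. We give a randomized $O(\log^2 k)$-approximation with congestion 2, meaning that a node may lie on two paths. The same holds for arc-disjoint paths. The pairs are unweighted but otherwise arbitrary, the digraph may contain cycles, and the guarantee is relative to the multicommodity flow relaxation.

Chekuri, Khanna and Shepherd proved a poly-logarithmic bound with congestion 2 for undirected planar graphs. For planar digraphs, the published poly-logarithmic bounds with constant congestion require symmetric demands. Our congestion is optimal, since the relaxation has a polynomial gap with congestion 1.

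Our main tool is a crossbar theorem. If a constant fraction of the triples of flow paths in a planar digraph form *detours*, then a constant fraction of the flow can be routed integrally with congestion 2.

## 1 Introduction

Let $G=(V,A)$ be a digraph and let $s_1t_1,\dots,s_kt_k$ be ordered pairs of nodes. A pair is *routed* by choosing a directed path from its source $s_i$ to its sink $t_i$. A routing has *congestion* $c$ if no node lies on more than $c$ of its paths. We wish to route many pairs with small congestion. Our benchmark is the value $\mathrm{OPT}$ of the multicommodity flow relaxation with unit node capacities, which is at least the number of pairs that can be routed disjointly.

With congestion 1 the relaxation has a gap of $\Omega(\sqrt{|V|})$, already in planar graphs [15]. Chekuri, Khanna and Shepherd [4] showed that in undirected planar graphs the gap of the edge-disjoint version drops to $O(\log^2|V|\log\log|V|)$ when two paths may share an edge. This bound has since been lowered to a constant [21], and a poly-logarithmic bound is known in all undirected graphs [11].

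Directed graphs behave differently. For every constant congestion, the problem in general digraphs is hard to approximate within a polynomial factor [9]. In planar digraphs, poly-logarithmic ratios with constant congestion have been published for *symmetric* demands, where a pair asks for a path in each direction [3, 1]. For arbitrary demands, the best published ratio that we know of with congestion $c$ is the $|V|^{O(1/c)}$ given by randomized rounding [19, 22].

We extend the theorem of [4] to planar digraphs with arbitrary pairs, with no increase in congestion.

**Theorem 1.1** *There is a randomized algorithm with polynomial expected running time that, given a planar digraph and $k$ pairs, routes $\Omega(\mathrm{OPT}/\log^2(2+\mathrm{OPT}))$ pairs so that every node lies on at most 2 paths. In particular its ratio is $O(\log^2 k)$.*

**Corollary 1.2** *In a planar digraph with positive integer arc capacities, one can route a number of pairs within a factor $O(\log^2k)$ of the fractional optimum while using each arc at most twice its capacity. If all capacities are at least 2, this ratio is achieved without exceeding any capacity.*

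The proof rests on the following theorem. Consider a family of directed walks in $G$. Some of them are designated as *lanes*, and each lane runs from the source of a pair to its sink. For some ordered pairs $(Q,R)$ of walks one *junction* is specified, namely a visit of $Q$ and a visit of $R$ to the same node. A triple $(P,Q,R)$ is a *detour* if $P$ is a lane, $Q$ visits a node of $P$ at or before the junction of $(Q,R)$, and $R$ visits a node of $P$ at or after it.

**Theorem 1.3** *Fix $\alpha\in(0,1]$. Suppose that a family of at most $n$ walks in a planar digraph visits each node at most $N$ times in total and has at least $\alpha n^3$ detours. Then in polynomial expected time we can route $\Omega_\alpha(n/N)$ pairs with congestion 2, using only nodes and arcs of these walks.*

### 1.1 Overview of the Algorithm

**The Algorithm**

1. Convert an optimal flow into $n\approx N\cdot \mathrm{OPT}$ lanes that visit each node at most $N$ times. Draw the lanes as curves and uncross them.
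2. Extract node-disjoint groups of lanes such that, within each group, a constant fraction of the pairs of lanes meet.
3. If a group does not already yield many detours, find a rectangle that many of its lanes cross from left to right and many others cross from top to bottom. Repeat Step 2 on lanes of the first kind. Together with short pieces of lanes of the second kind, this produces node-disjoint families with many detours.
4. Apply Theorem 1.3 to each family.

Steps 2 and 3 each lose a logarithmic factor, and all other losses are constant. Step 3 exploits the orientation of the plane. When two lanes cross, each sees the other pass in a different direction. Hence one of them can be crossed in both directions, once by the other lane and once inside the rectangle.

For Theorem 1.3 we build two systems of node-disjoint paths, one leaving the sources and one entering the sinks. Every path of the first system meets every path of the second inside a small disc. The obstacle is that a directed path may be forced through the disc several times before it reaches a useful position. We overcome this by shrinking the disc along directed cuts until first entries suffice.

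### 1.2 Related Work

For undirected planar graphs, the ratio of [4] was improved to $O(\log k)$ in [5]. A constant ratio was obtained with congestion 4 in [6], and with congestion 2 by Séguin-Charbonneau and Shepherd [21]. Chekuri, Naves and Shepherd [7] treated bounded genus and bounded treewidth. On undirected planar edge-disjoint instances the ratio of [21] is better than ours; our contribution concerns digraphs. For general undirected graphs, Chuzhoy [8] obtained a poly-logarithmic ratio with constant congestion, Chuzhoy and Li [11] reduced the congestion to 2, and Chekuri and Ene [2] handled node capacities with constant congestion.

In planar digraphs, Schrijver [20] solved the node-disjoint problem for fixed $k$. When $k$ is part of the input, a poly-logarithmic approximation with congestion 1 is ruled out, even in grids, unless NP has randomized quasi-polynomial algorithms [10]. The closest work to ours is that of Chekuri, Ene and Pilipczuk [3] on symmetric demands, which Carpenter, Salmasi and Sidiropoulos [1] extended to minor-free digraphs. That approach goes through directed treewidth. It does not apply to arbitrary pairs, since an acyclic digraph can carry a large flow.

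We use several known ideas. Routing to a small part of a crossbar, so that the access paths can stay outside it, comes from [4, Section 5]. Our partition into sets with small boundary follows Chuzhoy [8]. Fox and Pach used separators to find dense parts of string graphs [13], and found ordered structure inside dense families of curves [14]. Lemmas 2.3 and 5.3 are in that spirit.

**Organization:** Section 2 converts the flow into curves and collects facts on string graphs. Sections 3 and 4 construct the crossbar for Theorem 1.3. Section 5 shows how to find detours. Section 6 completes the proofs.

## 2 Preliminaries

### 2.1 From Flows to Curves

The relaxation has a variable $x(P)$ for each directed path $P$ joining a pair:
$$\max \sum_P x(P)\quad\text{s.t.}\quad \sum_{P\ni v}x(P)\le 1\ \ \forall v\in V,\qquad x\ge 0 .$$
Clearly $\mathrm{OPT}\le k$, and we may assume $\mathrm{OPT}\ge1$. Compute an optimal solution supported on polynomially many paths, and let $N$ be twice their number. Take $\lfloor Nx(P)\rfloor$ copies of each path. This gives $n$ paths, where $\mathrm{OPT}/2\le n/N\le \mathrm{OPT}$, and they visit each node at most $N$ times.

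Embed $G$ in the sphere, and thicken nodes to discs and arcs to strips. Draw the paths as simple directed curves in general position, with polynomially many crossings, all inside the discs.

Suppose that two crossing points of two curves appear in the same order on both. Exchange the portions between these points, pull the curves apart at both points, and erase any loops. This keeps the ends of every curve, does not increase the number of visits to any node, and reduces the number of crossings. After polynomially many steps we have:

**(R)** *The crossing points of any two curves appear on them in opposite orders.*

These curves are our lanes. A *strand* is a lane or a subcurve of a lane, and it traces a walk in $G$. The strands of a family will never overlap along a subcurve, so (R) holds for them too. Two strands *meet* if their walks share a node, and *cross* if the curves intersect. The *congestion* of a family is the largest number of visits to a node. We write $Q\cdot P$ for the number of times $Q$ crosses $P$ from left to right, minus the number of times it crosses from right to left. Thus $Q\cdot P=-P\cdot Q$.

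### 2.2 String Graphs

A *string graph* is an intersection graph of curves in the plane. Intersection graphs of connected subgraphs of a planar graph are string graphs. This applies to the *meeting graph* of a family of strands, and to the line graph of a planar multigraph.

The next bound was stated by Lee [18], whose proof has a gap. A complete proof is due to Davies, Rzążewski, Spalding-Jamieson and Walczak [12]; see also the algorithm of Le and Spalding-Jamieson [17]. This is our only use of randomization.

**Theorem 2.1 ([12, 17])** *Given a string graph with $p$ nodes and $m$ edges, one can find in polynomial expected time $O(\sqrt m)$ nodes whose removal leaves components with at most $2p/3$ nodes.*

**Lemma 2.2** *Let $d\ge1$ and $0<\epsilon<1$. From a string graph with $p$ nodes and average degree at most $d$, we can delete at most $\epsilon p$ nodes so that every component has $O(d/\epsilon^3)$ nodes.*

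*Proof.* Delete the at most $\epsilon p/2$ nodes of degree above $2d/\epsilon$. While a component has $q>M$ nodes, apply Theorem 2.1 and charge $O(\sqrt{d/(\epsilon q)})$ to each of its nodes. The charges to a node form a geometric series with sum $O(\sqrt{d/(\epsilon M)})$. This is at most $\epsilon/2$ for some $M=O(d/\epsilon^3)$. □

**Lemma 2.3** *There is a constant $K$ such that, in a string graph of average degree at least $h\ge2$, we can find at most $Kh$ nodes that span at least $h^2/8$ edges.*

*Proof.* Repeat the following while there are $q>Kh$ nodes. If the average degree exceeds $2h$, delete any node; the average stays at least $h$. Otherwise take a separator $S$ of size $O(\sqrt{hq})$, with sides $V_1,V_2$ of size at most $2q/3$, and keep whichever of $V_1\cup S$ and $V_2\cup S$ has the larger average degree.

For large $K$, a step of the second kind leaves at most $3q/4$ nodes, and it divides the average degree by at most $1+|S|/q=1+O(\sqrt{h/q})$. The product of these factors is at most 2 if $K$ is large. So the final average degree is at least $h/2$. □

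**Lemma 2.4** *Let $h_0\ge2$ be an integer. In a string graph with $p$ nodes we can find one of the following:*

1. *an independent set of size $\Omega(p/h_0)$;*
2. *an integer $h\in[h_0,p]$ and $\Omega\big(p/(h\log(2+p/h_0))\big)$ disjoint, pairwise non-adjacent sets, called groups, each with $\Theta(h)$ nodes and $\Omega(h^2)$ edges.*

*Proof.* Let $h$ run through the numbers $2^jh_0\le p$, $j\ge0$, in decreasing order. In round $h$, as long as some remaining subgraph has average degree at least $h$, remove a set given by Lemma 2.3. If half the nodes remain at the end, their average degree is below $h_0$ and the greedy algorithm gives the first outcome.

Otherwise some round $h$ removes $r=\Omega(p/(h\log(2+p/h_0)))$ sets. Their union has at most $Khr$ nodes and average degree below $2h$. Apply Lemma 2.2 to it with $\epsilon=1/(16K^2)$. A deleted node has at most $Kh$ neighbors in its own set, so at least $h^2r/16$ edges survive.

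Components with fewer than $h/(32K)$ edges per node contain at most $h^2r/32$ edges in total. Every other component has $\Theta(h)$ nodes and $\Theta(h^2)$ edges, so there are $\Omega(r)$ of them. □

### 2.3 Meeting and Crossing

We use standard counting by convexity [16]. For example, for fixed $\alpha,s,s'$ and large $n$, a graph with at most $n$ nodes and at least $\alpha n^2$ edges contains $\Omega(n^{s+s'})$ copies of $K_{s,s'}$.

**Lemma 2.5** *Consider a family of at most $n$ strands with congestion at most $N$.*

1. *If $\alpha n^2$ pairs meet and $n/N$ is large in terms of $\alpha$, then $\Omega_\alpha(n^2)$ pairs cross.*
2. *If every strand crosses at most $d$ others, then the meeting graph has average degree $O(d+N)$.*

*Proof.* For each meeting pair choose a common node. The meeting graph has $\Omega_\alpha(n^6)$ copies of $K_{3,3}$. In only $O(Nn^5)$ of them does a third strand of the copy visit the node chosen for one of its edges.

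Each remaining copy contains two crossing strands. Otherwise we could join its six disjoint curves inside nine distinct discs and obtain a $K_{3,3}$ minor in the sphere. A pair belongs to $O(n^4)$ copies, which proves (1).

For (2), suppose the average degree $h$ exceeds a large multiple of $N$. Lemma 2.3 and (1) give $O(h)$ strands with $\Omega(h^2)$ crossing pairs. Hence $d=\Omega(h)$. □

## 3 Finding a Small Crossing Region

In this section and the next we work under the hypotheses of Theorem 1.3. We use two constants $\varepsilon$ and $\beta$. First $\varepsilon$ is chosen small in terms of $\alpha$, and then $\beta$ is chosen small in terms of $\alpha$ and $\varepsilon$. *Hidden constants depend only on $\alpha$, and not on $\varepsilon$ or $\beta$.* We may assume that $n/N$ is large in terms of all of these, since otherwise one lane suffices. We make three extremal choices, and Section 6 explains how to implement them.

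### 3.1 Small Sets and Marks

Pass to a nonempty subfamily that maximizes the number of detours divided by the square of its size. Let $\lambda$ be this ratio. Then $\lambda\ge\alpha n$, and the subfamily has at least $\lambda$ walks. From now on $n$ denotes the size of the subfamily. This changes $n$ by a constant factor, and we still have $\lambda\ge\alpha n$. Put $b=\lfloor\beta n\rfloor$.

Let $H$ be the plane multigraph on the visited nodes with a separate arc for each step of each walk. Its degrees are at most $2N$. For a node set $Y$, let $d^-(Y)$ and $d^+(Y)$ count the arcs entering and leaving $Y$, and let $d(Y)$ be their sum. Let $t(Y)$ count the ends of walks in $Y$, both starts and finishes. At most $d(Y)+t(Y)$ walks visit $Y$.

Put $D=11/\alpha$. We call $Y$ *small* if $d(Y)\le b$ and $t(Y)\le Db$.

**Lemma 3.1** *The graph $H$ is connected. If $d(Y)\le b$, then $Y$ or its complement is small.*

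*Proof.* Let $d(Y)\le b$. Say $n_1$ walks lie inside $Y$, $n_2$ lie outside, and $n_0\le d(Y)$ visit both sides. A detour that uses none of the last kind lies on one side. By maximality,
$$\lambda n^2\le\lambda(n_1^2+n_2^2)+3n_0n^2,$$
so $2n_1n_2\le 3n_0n/\alpha$. The larger of $n_1,n_2$ is at least $n/3$, so the smaller is at most $9n_0/(2\alpha)$. Its side contains at most $11n_0/\alpha$ ends. The case $d(Y)=0$ gives connectivity. □

On each walk $Q$, for $j=0,\dots,\lfloor4/\alpha\rfloor$, place an *entry mark* at the first visit by which $Q$ has met at least $j\alpha n/4$ lanes, if there is such a visit. For an entry mark $a$, let $L(a)$ be the set of lanes that $Q$ meets at or before $a$. Define *exit marks* and their sets in the same way, reading the walks backwards. There are at most $5n/\alpha$ marks of each kind.

For a junction $(Q,R)$, let $a$ be the last entry mark of $Q$ at or before it, and let $a'$ be the first exit mark of $R$ at or after it. Each of $L(a)$ and $L(a')$ misses fewer than $\alpha n/4$ of the lanes that form a detour with $(Q,R)$. Summing over junctions,
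$$\sum|L(a)\cap L(a')|\ge\alpha n^3/2. \tag{1}$$

A quintuple of four entry marks and one exit mark, with repetitions allowed, is *poor* if its five sets have fewer than $\varepsilon n$ lanes in common.

Given a lane $P_0$, keep only the marks whose sets contain $P_0$. Call a junction $(Q,R)$ *live* if $Q$ keeps an entry mark at or before it and $R$ keeps an exit mark at or after it. Summed over $P_0$, the number of live junctions is at least $\alpha n^3/2$ by (1), and the number of poor quintuples kept is at most $\Pi=(5n/\alpha)^5\varepsilon n$. Hence some $P_0$ satisfies
$$\#\text{live}-\frac{\alpha n^3}{4\Pi}\,\#\text{poor}\ \ge\ \frac{\alpha n^2}{4}.$$
Fix this $P_0$. Since there are at most $n^2$ junctions,
$$\#\text{live}\ge\alpha n^2/4,\qquad \#\text{poor}=O(\varepsilon n^5). \tag{2}$$
Finally, on each walk retain only the first remaining entry mark and the last remaining exit mark. This preserves (2).

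### 3.2 A Partition into Small Sets

Let $\varphi(x)=x+x^2/b$. Choose a partition of the nodes of $H$ into small sets, called *parts*, that minimizes $\sum_C\varphi(d(C))$. Such partitions exist because single nodes are small. A *seam* is an arc between different parts. Let $e(Y)$ count the ends of seams in $Y$. Then $e$ is additive over disjoint sets, and $e(C)=d(C)$ for each part $C$.

**Lemma 3.2** *The partition has the following properties.*

1. *Every small set $Y$ has $e(Y)\le3d(Y)$.*
2. *If a part is split into $C_1$ and $C_2$, at least $e(C_1)e(C_2)/(3b)$ arcs join the two sides.*
3. *For every part $C$, the graph $H-C$ is connected.*

*Proof.* (1) For a part $C$, let $e_C=e(C\cap Y)$, and let $y_C$ count the arcs between $C\cap Y$ and $C\setminus Y$. Then $\sum_C y_C\le d(Y)$ and $d(C\setminus Y)=d(C)-e_C+y_C$.

Let $\mathcal B$ consist of the parts with $e_C>y_C$, and let $Y'$ be the portion of $Y$ in these parts. We have
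$$d(Y')\le d(Y)+\sum_{C\notin\mathcal B}(e_C-y_C)\le d(Y).$$
So we may remove $Y'$ from the parts in $\mathcal B$ and make it a new part. Minimality gives $\sum_{C\in\mathcal B}(e_C-y_C)\le\varphi(d(Y'))\le2d(Y)$. Therefore $e(Y)\le 2d(Y)+\sum_Cy_C\le3d(Y)$.

(2) Let $x_i=e(C_i)$, and let $y$ arcs join the sides. If $y>\min(x_1,x_2)$, we are done because $x_1,x_2\le b$. Otherwise both sides are small, and splitting changes the objective by at most $5y-2x_1x_2/b$. This quantity must be nonnegative.

(3) Every union of components of $H-C$ has at most $b$ boundary arcs. If all the components were small, some union $Y$ of them would have $Db<t(Y)\le2Db$. This contradicts Lemma 3.1 because $2n>3Db$.

So some component $F$ is not small, and its complement $\hat C$ is small. If $H-C$ has another component, then $d(\hat C)<d(C)$. Replace $C$ by $\hat C$ and every other part $C'$ by $C'\cap F$. Since $d(C'\cap F)\le d(C')$, the objective decreases, a contradiction. □

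### 3.3 Removing Poorly Connected Regions

Let $\eta>0$ be a small absolute constant, to be fixed in Theorem 3.5. Put $\theta=\alpha/32$ and $\gamma=\eta\theta/12$.

A set $Y$ is *starved* if $d^-(Y)\le\gamma b$ and $Y$ contains fewer than $\theta n/2$ entry marks. It is *blocked* if $d^+(Y)\le\gamma b$ and it contains fewer than $\theta n/2$ exit marks.

**Lemma 3.3** *There is a set $Z$ with $d(Z)\le4n$ that contains at least $\alpha n^2/8$ live junctions, and such that $e(Y\cap Z)\le\eta b$ for every starved or blocked set $Y$.*

*Proof.* Let $j=\lfloor\theta n/(\gamma b)\rfloor$. Choose starved sets $Y_1,\dots,Y_j$, possibly empty, whose union $Y^-$ maximizes $e(Y^-)$.

Let $Y_{j+1}$ be any starved set. Let $Y^*$ be the union of all $j+1$ sets, and let $Z_i$ consist of the nodes that lie in $Y_i$ and in no other of them. An arc leaving $Z_i$ either leaves $Y^*$ or enters some $Y_l$ with $l\ne i$.

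Write $t^+$ for the number of walk finishes in a set. Every set satisfies $d+t=2(d^++t^+)$ and $d^++t^+\le d^-+n$. Hence
$$\sum_i(d^++t^+)(Z_i)\le(d^++t^+)(Y^*)+(j+1)\gamma b\le n+2(j+1)\gamma b\le2n.$$
So some $Z_i$ has $d(Z_i)+t(Z_i)\le4n/(j+1)\le\eta b/3$, and Lemma 3.2(1) gives $e(Z_i)\le\eta b$. Omitting $Y_i$ leaves $j$ starved sets, so $e(Y^*)-e(Z_i)\le e(Y^-)$. It follows that $e(Y_{j+1}\setminus Y^-)\le\eta b$.

Next we count the live junctions in $Y^-$. Fewer than $\theta n$ walks visit a given starved set at or after their entry mark. For a walk $R$, list the live junctions $(Q,R)$ in their order along $R$. Suppose one in position at least $\theta n$ lies in $Y_i$. The earlier ones cannot all lie in $Y_i$ too, so $R$ uses an arc entering $Y_i$. At most $j\gamma b\le\theta n$ walks use an arc entering one of $Y_1,\dots,Y_j$. Thus $Y^-$ contains at most $2\theta n^2$ live junctions. Also $d(Y^-)\le2d^-(Y^-)+n\le2n$.

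Define $Y^+$ symmetrically from blocked sets, and let $Z$ be the complement of $Y^-\cup Y^+$. By (2), it contains at least $\alpha n^2/4-4\theta n^2=\alpha n^2/8$ live junctions. □

**Lemma 3.4** *There is an absolute constant $c\in(0,1]$, independent of $\eta$, such that some part $U$ has $d(U)\ge cb$, $t(U)\le\eta b$ and $e(U\setminus Z)\le\eta b$.*

*Proof.* For a part $C$, the number of junctions in $C\cap Z$ is at most the square of the number of walks that visit this set. It is therefore at most $(D+1)b\,(d+t)(C\cap Z)$. Summing over parts gives
$$e(Z)\ge\frac{\alpha n^2}{8(D+1)b}-6n. \tag{3}$$

Call a part *thick* if $d(C)\ge cb$, and suppose that no thick part satisfies the lemma. The parts with $t(C)>\eta b$ contribute at most $2n/\eta$ to $e(Z)$. Every other thick part has $e(C\setminus Z)>\eta b$. By Lemma 3.2(2), at least $\eta\, e(C\cap Z)/3$ boundary arcs of $Z$ lie inside such a part. These parts therefore contribute at most $12n/\eta$.

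Let $Z'$ be $Z$ with the thick parts removed. Then $d(Z')\le18n/\eta$ and $e(Z')\ge e(Z)-14n/\eta$. Let $m$ be the number of seams with both ends in $Z'$. By (3), for small $\beta$ we have $m\ge20(d(Z')+2n)$.

In $H[Z']$ contract all arcs that are not seams. The result is a planar multigraph with $m$ edges and degrees below $cb$. Apply Lemma 2.2 with $\epsilon=1/10$ to its line graph, and choose $c$ so that the resulting components have size at most $b$.

After deleting the chosen seams, $Z'$ falls into connected sets $X$, each containing $m_X\le b$ undeleted seams. Moreover
$$\sum_Xm_X\ge0.9m,\qquad\sum_X(d+t)(X)\le0.2m+d(Z')+2n\le0.25m.$$
So some $X$ has $m_X>0$ and $(d+t)(X)\le m_X/3$. This set is small, yet $e(X)\ge2m_X>3d(X)$, contrary to Lemma 3.2(1). □

### 3.4 Crossing Flows

Fix the part $U$. A mark is *usable* if its walk avoids $U$. At most $(D+1)b\le\theta n/4$ marks of each kind are not usable.

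A multiset of nodes is *fed* if a flow in $H$ delivers one unit to each member, carries $O(1)$ on each arc, and originates at usable entry marks, with $O(b/n)$ at each mark. The term *drained* is defined symmetrically, with flow going to exit marks.

A *chord* of a set $X$ consists of an arc entering $X$, a directed path inside $X$, and an arc leaving $X$. By the nodes of a chord we mean those in $X$. If $H-X$ is connected, contracting it to a point shows that $X$ can be drawn in a disc, with its boundary arcs ending at distinct points of the bounding circle. By Lemma 3.2(3), this applies to $U$.

**Theorem 3.5** *There are families $\mathcal R$ and $\mathcal C$ of chords of $U$ such that $\Omega(b^2)$ pairs in $\mathcal R\times\mathcal C$ share a node. Each family has at most $b$ chords and uses every arc at most twice. The first nodes of the chords in $\mathcal R$ are fed, and the last nodes of the chords in $\mathcal C$ are drained.*

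*Proof.* Divide the boundary arcs of $U$ into consecutive intervals $I_1,\dots,I_4$ with at least $cb/5$ arcs each. Let $w=\lfloor c^2b/300\rfloor$.

Ignoring directions, there are $w$ arc-disjoint paths across $U$ from $I_1$ to $I_3$. Indeed, a cut with fewer than $w$ arcs would split $U$ into two sides with at least $cb/10$ seam ends each, contrary to Lemma 3.2(2). Record these paths as a signed flow $g$ with values in $\{0,\pm1\}$. Define $g'$ in the same way from $I_2$ to $I_4$. Let $f$ be 1 on every arc with an end in $U$.

Number the boundary arcs along the circle, starting with $I_1$. For a vector $x$ on the arcs, let $x_i$ be its net flow out of $U$ on the $i$th boundary arc. Define the bilinear form
$$\langle x,y\rangle=\tfrac12\sum_{i,j}\operatorname{sgn}(j-i)\,x_iy_j .$$
For unit flows on two paths its absolute value is at most 1. If the paths have four distinct ends on the circle, the value is $\pm1$ when the ends interleave and 0 otherwise. In particular $\langle g,g'\rangle=w^2$. Since $2g=(f+g)-(f-g)$, and likewise for $g'$, some choice of the two signs gives
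$$|\langle f\pm g,\ f\pm g'\rangle|\ge w^2 .$$

Both of these vectors take values in $\{0,1,2\}$, so they are directed flows. Their total imbalance inside $U$ is at most $t(U)\le\eta b$. Each therefore decomposes into cycles inside $U$, at most $b$ chords, and at most $\eta b$ paths with an end inside $U$.

Let $\mathcal R$ and $\mathcal C$ be the two families of chords. Cycles contribute nothing to the form, and neither do two chords with no common node. Hence at least $w^2-4\eta b^2$ pairs in $\mathcal R\times\mathcal C$ share a node.

Now give each arc of $H$ capacity $1/\gamma$ and each usable entry mark a supply of $4b/(\theta n)$. Place a unit demand at the head of each arc entering $U$. Consider a cut with sink side $Y$. If $Y$ is not starved, the cut has capacity at least $b$. If $Y$ is starved, it contains at most $e(Y\cap Z)+e(U\setminus Z)\le2\eta b$ of the demands. So a maximum flow meets all but $2\eta b$ of the total demand, and at most $4\eta b$ demands receive less than $1/2$.

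Discard the at most $8\eta b$ chords of $\mathcal R$ that begin with the corresponding arcs. Four times the flow suffices to feed the remaining chords. Treat $\mathcal C$ symmetrically. At least $w^2-20\eta b^2$ pairs remain, and we fix $\eta$ so that this is at least $w^2/2$. □

## 4 Finding a Crossbar

The flow that feeds $\mathcal R$ may pass through $U$ on its way. We now remove this defect. For $X\subseteq U$, a set of arcs entering $X$ is *directly fed* if the tails of these arcs are fed by a flow that avoids $X$.

**Lemma 4.1** *There are a set $X\subseteq U$ with $d(X)\le3b$ and $\Omega(b)$ walks with the following properties. The walks start with distinct arcs entering $X$ and then stay in $X$. Their first arcs are directly fed. Together they use each arc at most three times. Each of them meets $\Omega(b)$ chords of $\mathcal C$ inside $X$.*

*Proof.* Let $\rho b^2$ pairs in $\mathcal R\times\mathcal C$ share a node. For each pair choose a common node, and call it a *contact* on the chord from $\mathcal R$. Order the contacts along each chord, breaking ties arbitrarily.

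We maintain a set $X$, initially $U$. For some chords of $\mathcal R$ we also maintain a *segment*, which starts at the first node of the chord and lies in $X$. Initially the segments contain all the nodes of their chords. We shall always have $d^-(X)\le b$ and at least $\rho b^2/2$ contacts on segments. In particular there are at least $\rho b/2$ segments.

The flow feeding the segments starts outside $U$. Stop each flow path when it first enters $X$. The total is at least $\rho b/2$, it is spread over at most $b$ entering arcs, and each arc carries $O(1)$. So a set $I$ of at least $\rho'b$ entering arcs carry at least $\rho/4$ each, where $\rho'\in(0,1]$ is a constant that does not change during the process. The set $I$ is directly fed.

Put $\tau=\rho\rho'/16$. The *stem* of a segment is its initial portion up to the $\lceil\tau b\rceil$th contact from the end. The stem is empty if the segment has fewer contacts than that.

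Find a maximum number of arc-disjoint paths that start with arcs of $I$, stay in $X$, and end on the stems of distinct segments. If there are at least $\tau b$ such paths, extend each along its segment and stop. These walks are as required, and $d(X)\le2d^-(X)+t(X)\le3b$.

Otherwise a minimum cut gives a set $X'\subseteq X$ for which the following number fewer than $\tau b$ in total:

- the arcs of $I$ that enter $X'$;
- the arcs from $X\setminus X'$ to $X'$;
- the stems that meet $X\setminus X'$.

Thus
$$d^-(X')\le d^-(X)-|I|+\tau b\le d^-(X)-\rho'b/2 .$$
Replace $X$ by $X'$, and take the nonempty stems contained in $X'$ as the new segments. This loses at most $2\tau b^2$ contacts. There are at most $2/\rho'$ such steps, so at most $\rho b^2/4$ contacts are ever lost. Hence the invariant holds and the process stops. □

**Theorem 4.2** *There are a set $X\subseteq U$ with $H-X$ connected, four disjoint intervals $J_1,\dots,J_4$ in cyclic order on its circle, and an integer $q=\Omega(b)$, with $3q$ chords from $J_1$ to $J_3$ (the rows) and $3q$ chords from $J_2$ to $J_4$ (the columns). The rows are arc-disjoint and non-crossing, and so are the columns. The first arcs of all these chords are directly fed, and their last nodes are drained.*

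*Proof.* Start with the set of Lemma 4.1. Add to it all components of $H-X$ except the one containing $H-U$. This creates no new boundary arc. The direct feeding flow stays in the remaining component, so the conclusions of the lemma still hold.

The chords of $\mathcal C$ contain at most $3b$ chords of $X$ in total, which we call *pieces*. Discard the members of $\mathcal C$ that have more than a large constant number of pieces. The walks of Lemma 4.1 still form $\Omega(b^2)$ meeting pairs with the remaining members. The last nodes of the remaining pieces are drained, since we can follow each member of $\mathcal C$ to its own last node.

Say that an entering arc is *joined* to a leaving arc if the walk starting with the former meets a remaining piece ending with the latter. There are $\Omega(b^2)$ joined pairs.

Divide the circle into $M$ intervals with at most $\lceil3b/M\rceil$ arcs each. An ordered pair of intervals contains $O(b^2/M^2)$ joined pairs. Hence $\Omega(M^2)$ ordered pairs of intervals contain $\Omega(b^2/M^2)$ joined pairs each. An outerplanar graph on $M$ nodes has fewer than $2M$ edges. So for a large constant $M$, two of these pairs consist of four distinct intervals that interleave.

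Within each of the two pairs of intervals, the joined pairs contain a matching of size $\Omega(b)$. The matching gives $\Omega(b)$ walks across $X$ that use each arc $O(1)$ times. By scaling and the integrality of flows, we obtain $\Omega(b)$ arc-disjoint chords from matched entering arcs to matched leaving arcs.

Keep $3q$ chords in each family, and delete directed cycles inside $X$ from the union of the family. At every node, pair the entering arcs of the union with its leaving arcs in a non-crossing way. This yields non-crossing chords with the same sets of first and last arcs. □

The rows are linearly ordered across the disc, and so are the columns. The first $q$ rows, the last $q$ rows, the first $q$ columns and the last $q$ columns form four *bands*. For $i=1,\dots,q$, choose a node common to the $i$th of the middle rows and the $i$th of the middle columns. These nodes are the *centers*. Following the rows shows that the multiset of centers is drained.

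**Lemma 4.3** *Let $\pi$ be a path in $H$ from a center to a node outside $X$. There is a band such that $\pi$ shares a node with every chord of $X$ formed from arcs of that band.*

*Proof.* Let $a$ be the arc on which $\pi$ first leaves $X$. It lies outside $J_1\cup J_3$ or outside $J_2\cup J_4$, and by symmetry we assume the former. Let $R$ be a middle row through the center. It divides the disc into two closed sides, and each side contains one band of rows.

Take the band on the side of $a$. A chord formed from its arcs stays in that closed side and runs from $J_1$ to $J_3$. It therefore meets every path in the disc from $R$ to $a$. □

## 5 Finding Many Detours

We return to strands. This section uses Theorem 1.3, whose proof in Section 6 relies only on Sections 2–4.

### 5.1 Patterns

Let $P$ be a lane. For $\ell\in\{2,3\}$, a tuple $(P,Q_1,\dots,Q_\ell)$ of distinct strands is a *bypass* of length $\ell$ if one can leave $P$ at a crossing, travel forward along $Q_1,\dots,Q_\ell$ in turn, changing strands at crossings, and arrive at a crossing with $P$. A triple $(P,M,Q)$ of distinct strands is a *return* if $Q$ crosses $P$, later crosses $M$, and later crosses $P$ again.

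Bypasses of the two lengths and returns are the three kinds of *patterns*. A family of at most $n$ strands is *$\alpha$-rich* if it has $\alpha n^s$ patterns of one kind, where $s$ is the number of strands in such a pattern. For fixed $r$, if $\Omega(n^r)$ tuples of $r$ strands each contain a pattern, then the family is $\Omega(1)$-rich.

**Lemma 5.1** *Given an $\alpha$-rich family of at most $n$ strands with congestion at most $N$, we can route $\Omega_\alpha(n/N)$ pairs with congestion 2 on the nodes that the family visits.*

*Proof.* We may assume that $n$ is large. For crossing strands $Q$ and $R$, place the junction of $(Q,R)$ at their last crossing on $Q$. By (R), this is also their first crossing on $R$. So a bypass can always change strands at junctions. In particular a bypass of length 2 is a detour, and in that case Theorem 1.3 applies directly.

Suppose there are $\alpha n^4$ bypasses of length 3. Order the strands cyclically and choose a shift $j$. For each strand $Q$, let $M$ be the strand $j$ places later. If they cross, add the walk that follows $Q$ to the junction of $(Q,M)$ and then follows $M$. The new walk inherits the junctions $(M,R)$ that lie on its second portion.

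Every bypass $(P,Q,M,R)$ gives a detour for one shift. So some shift gives $\alpha n^3$ detours among at most $2n$ walks with congestion at most $3N$, and Theorem 1.3 applies.

Finally, consider two returns $(P,M,Q)$ and $(P,M,Q')$, named so that the middle crossing of $Q$ comes first on $M$. Then $(P,Q,M,Q')$ is a bypass. By convexity, $\alpha n^3$ returns give $\Omega(\alpha^2n^4)$ bypasses of length 3. □

A strand *passes* $P_1,\dots,P_r$ *in order* if it crosses each of them, and all its crossings with $P_i$ precede those with $P_{i+1}$. A *frame* is a tuple of lanes $(T,P,T';Q_0,\dots,Q_4)$ such that:

- the curves $T,P,T'$ are pairwise disjoint, and so are $Q_0,\dots,Q_4$;
- every $Q_i$ passes $T,P,T'$ in order;
- $P$ passes $Q_0,\dots,Q_4$ in order.

**Lemma 5.2** *Three pairwise crossing lanes contain a bypass. If each of 3 lanes crosses each of 25 other lanes, then these 28 lanes contain a pattern or a frame.*

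*Proof.* Given three pairwise crossing lanes, choose one crossing for each pair. The lanes orient the sides of the resulting triangle. At some corner one side enters and the other leaves. These two sides form a bypass of the third lane.

Now suppose that the 28 lanes contain no pattern. By the first statement, lanes on the same side are disjoint. As there is no return, each lane passes the lanes of the other side in some order. Five of the 25 lanes pass the other three in the same order, and this gives a frame. □

**Lemma 5.3** *Fix lanes $T,T',Q_0,Q_1,Q_3,Q_4$ that occur in a frame. Let $\mathcal A$ and $\mathcal B$ be the sets of lanes that occur as $P$ and as $Q_2$, respectively, in frames with these six. There is a topological rectangle $\Sigma$ such that:*

1. *each $P\in\mathcal A$ has a subcurve, its rung, that crosses $\Sigma$ from left to right;*
2. *each $Q\in\mathcal B$ has a subcurve $Q^\circ$ that crosses $\Sigma$ from top to bottom;*
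3. *for all $P\in\mathcal A$ and $Q\in\mathcal B$, every crossing of $P$ with $Q^\circ$ lies on the rung of $P$.*

*Moreover, every frame has $Q_2\cdot P=\pm1$.*

*Proof.* Cutting the sphere along $T$ and $T'$ gives an annulus. In a frame, let $Q_i^\circ$ run along $Q_i$ from its last crossing with $T$ to its first crossing with $T'$. These five disjoint curves cut the annulus into five sectors.

The lane $P$ stays in the annulus, and it crosses $Q_i$ only on $Q_i^\circ$. It travels from $Q_i^\circ$ to $Q_{i+1}^\circ$ within one sector. So the cyclic order of the five curves is $0,1,2,3,4$.

Let $\Sigma$ be the region between $Q_0^\circ$ and $Q_4^\circ$ that contains $Q_1^\circ$. Let the rung of $P$ run from its last crossing with $Q_0$ to its first crossing with $Q_4$. This gives (1) and (2).

The curves $Q_1^\circ$ and $Q_3^\circ$ cut the annulus into two regions. One contains $Q^\circ$ for every $Q\in\mathcal B$, and the other contains $Q_0^\circ$ and $Q_4^\circ$. The portions of any $P\in\mathcal A$ before and after its rung avoid $Q_1$ and $Q_3$, so they lie in the second region. This proves (3).

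In a frame, all crossings of $P$ with $Q_2$ are thus crossings of the rung with $Q_2^\circ$. Their signs sum to $\pm1$. □

Call a triple $(P,Q,R)$ *opposed* if $P$ and $Q$ are crossing lanes, $R$ is a strand with $R\cdot P\ne0$, and $(Q\cdot P)(R\cdot P)\le0$.

**Lemma 5.4** *For large $n$, a family of at most $n$ strands with $\alpha n^3$ opposed triples is $\Omega_\alpha(1)$-rich.*

*Proof.* Suppose first that half of the triples have $Q\cdot P=0$. The graph of crossing pairs of lanes with $Q\cdot P=0$ then has $\Omega(n^2)$ edges, and hence $\Omega(n^{28})$ copies of $K_{3,25}$. Each copy contains a pattern. Otherwise the proof of Lemma 5.2 would give a frame with $P$ and $Q_2$ on opposite sides of the copy, and this contradicts Lemma 5.3.

In the other case, convexity gives $\Omega(n^7)$ tuples consisting of a lane $Q$, a strand $R$, and five lanes $P$ with $(Q\cdot P)(R\cdot P)<0$. We show that each such tuple contains a pattern. Suppose that one does not.

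The five lanes all cross $Q$, so they are pairwise disjoint by Lemma 5.2. There is no return, so each of $Q$ and $R$ passes them in some order. From here on the roles of $Q$ and $R$ are symmetric.

On each of the five lanes choose one crossing with $Q$ and one with $R$. We may assume that the crossing with $Q$ comes first on three lanes $P_1,P_2,P_3$, numbered in their order along $Q$. If $R$ passed $P_j$ before $P_i$ for some $i<j$, then $(P_i,Q,P_j,R)$ would be a bypass. So $R$ also passes $P_1,P_2,P_3$ in order.

Let $Q^0$ be the portion of $Q$ from its first to its last crossing with $P_2$. Let $Q^-$ and $Q^+$ be the portions before and after it, and define $R^-,R^0,R^+$ likewise. Neither $(P_2,Q,R)$ nor $(P_2,R,Q)$ is a bypass. Hence each crossing of $Q$ and $R$ lies in $Q^-\cap R^-$ or in $Q^+\cap R^+$.

The sets $Q^-\cup P_1\cup R^-$ and $Q^+\cup P_3\cup R^+$ are connected. They are disjoint from each other and from $P_2$, $Q^0$ and $R^0$. Using one path in each set, we complete $Q^0$ and the reverse of $R^0$ to a simple closed curve. Its signed crossing number with $P_2$ is $Q\cdot P_2-R\cdot P_2$, which has absolute value at least 2. But the crossings of $P_2$ with a simple closed curve alternate in sign, a contradiction. □

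### 5.2 Routing a Dense Family

**Theorem 5.5** *Given $n$ lanes with congestion at most $N$, of which $\alpha n^2$ pairs meet, we can route $\Omega_\alpha\big(n/(N\log(2+n/N))\big)$ pairs with congestion 2 on the nodes that these lanes visit.*

*Proof.* We may assume that $n/N$ is large. By Lemma 2.5(1), the graph of crossing pairs has $\Omega(n^{28})$ copies of $K_{3,25}$. If half of them contain a pattern, Lemma 5.1 finishes the proof. Otherwise Lemma 5.2 gives $\Omega(n^8)$ frames. We can then fix six lanes so that the sets $\mathcal A$ and $\mathcal B$ of Lemma 5.3 both have size $\Omega(n)$. These sets are disjoint, since only the members of $\mathcal B$ cross $T$.

Apply Lemma 2.4 to the meeting graph of $\mathcal A$, with $h_0$ a large constant multiple of $N$. An independent set gives $\Omega(n/N)$ node-disjoint lanes, and we are done. So suppose that we obtain $r$ groups, where
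$$rh=\Omega\big(n/\log(2+n/N)\big).$$
Let $\bar h=O(h)$ be an integer, at least $h$, that bounds the size of every group. By Lemma 2.5(1), each group has $\Omega(h^2)$ crossing pairs.

**Strips.** Number the rungs of the grouped lanes by their starting points on the left side of $\Sigma$. If rungs $i<j$ cross, then every rung numbered between them crosses one of the two. All these rungs then belong to one group, so $j-i<\bar h$.

Let $L\ge4$ be a large integer constant. The rungs whose numbers are multiples of $L\bar h$ are pairwise disjoint, and they divide $\Sigma$ into horizontal *strips*. Discard every lane whose number differs by less than $\bar h$ from that of a dividing rung. Each remaining rung lies inside one strip. At most $2r\bar h/L$ lanes are discarded, so $\Omega(rh^2)$ crossing pairs remain if $L$ is large.

**Links.** Select $\min(h,|\mathcal B|)=\Omega(h)$ lanes of $\mathcal B$. For each selected $Q$ and each strip, take a subcurve of $Q^\circ$ that crosses the strip from top to bottom, and shorten it slightly at both ends. We call this subcurve a *link*.

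By Lemma 5.3(3), there is a sign $\sigma$ such that $R\cdot P=\sigma$ whenever the link $R$ and the rung of the remaining lane $P$ lie in the same strip. A link crosses no other remaining lane, and no link of another strip.

Let $\mathcal G$ consist of the remaining lanes and the links. It has $O(rh)$ strands, and each crosses $O(h)$ others. Its congestion is at most $2N$. Indeed, if one visit of $Q$ to a node were shared by three links, the middle link would lie in the disc of that node and yet cross at least $(L-2)\bar h>N$ lanes. By Lemma 2.5(2), the meeting graph of $\mathcal G$ has average degree $O(h)$.

**Opposed triples.** Every crossing pair of remaining lanes can be ordered as $(P,Q)$ with $\sigma\,(Q\cdot P)\le0$. It forms an opposed triple with each link in the strip of $P$. So $\mathcal G$ has $\Omega(rh^3)$ opposed triples, and each strand belongs to $O(h^2)$ of them.

Apply Lemma 2.2 to the meeting graph with a small constant $\epsilon$. Half of the opposed triples survive, and each lies in a component with $O(h)$ strands. For a small constant $\kappa$, the components with fewer than $\kappa h^2$ triples per strand contain at most half of the survivors. Each other component has $\Theta(h)$ strands and $\Theta(h^3)$ opposed triples, so there are $\Omega(r)$ of them.

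By Lemmas 5.4 and 5.1, we route $\Omega(h/N)$ pairs in each of these components. Different components visit disjoint sets of nodes. In total we route $\Omega(rh/N)$ pairs with congestion 2. □

## 6 Proofs of Theorems 1.1 and 1.3

**Proof of Theorem 1.1.** Construct the $n$ lanes of Section 2.1, and apply Lemma 2.4 to their meeting graph with $h_0=N$. An independent set routes $\Omega(n/N)$ pairs disjointly.

Otherwise we have $\Omega(n/(h\log(2+n/N)))$ node-disjoint groups. Theorem 5.5 routes $\Omega(h/(N\log(2+n/N)))$ pairs in each of them with congestion 2. Since $n/N=\Theta(\mathrm{OPT})$, the theorem follows. Patterns and frames have constant size, so they can be enumerated in polynomial time. □

**Proof of Corollary 1.2.** We may assume that the capacities are at most $k$. Replace each arc by parallel arcs of unit capacity, and attach each terminal as a new leaf by a unit arc. Subdivide every arc with a new node. Replace each original node of degree $d$ by a bidirected $d\times d$ grid, and attach its incident arcs to the tops of the columns in their cyclic order. The resulting digraph is planar.

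Flow that enters a grid at column $i$ and leaves at column $j$ is sent down to row $i$, along that row, and up column $j$. Each node then carries at most 2, so half of the fractional optimum is feasible with unit node capacities. Apply Theorem 1.1. The subdividing nodes ensure that each unit arc is used at most twice.

For the second statement, first replace each capacity $u\ge2$ by $\lfloor u/2\rfloor\ge u/3$. □

**Proof of Theorem 1.3.** Take the crossbar of Theorem 4.2. It comes with five flows of value $q=\Omega(b)$. Four of them directly feed the first arcs of the four bands, and the fifth drains the centers. Divided by $q$, each flow defines a distribution on marks in which every mark has probability $O(1/n)$.

Draw one mark from each distribution independently. By (2), the quintuple is poor with probability $O(\varepsilon)$. We fix $\varepsilon$ so that this probability is at most $1/2$.

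If the quintuple is not poor, its five sets have at least $\varepsilon n-(D+1)b\ge q$ common lanes that avoid $U$. Choose one of these uniformly. Let $y(P)$ be $q$ times the probability that the lane $P$ is chosen. Then
$$y(P)\le1,\qquad\sum_Py(P)\ge q/2 .$$

Fix a band. For each outcome of the experiment, send $q$ times its probability from the source of the chosen lane to the mark drawn for this band. The flow follows the lane and then the walk of the mark, and both of these avoid $U$. No mark receives more than it supplies to the feeding flow. We can therefore continue along the feeding flow, and then along the chords of the band. This sends $y(P)$ from the source of each lane $P$, and it enters $X$ only to traverse the band.

In the same way we obtain a flow from the centers that delivers $y(P)$ to the sink of each lane $P$. Each of these five flows carries $O(1)$ on every arc of $H$, and so $O(N)$ through every node.

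We now define five matroids on the lanes that avoid $U$.

- For a band, take $H-X$ together with the arcs of the band, except those that leave $X$. A set of lanes is independent if this digraph has node-disjoint paths from their sources to last nodes of chords of the band.
- In the fifth matroid, a set of lanes is independent if $H$ has node-disjoint paths from centers to their sinks.

All five are gammoids. By the flows above and Menger's theorem, every set $F$ of lanes satisfies $y(F)\le O(N)\operatorname{rank}(F)$ in each of them.

Greedily choose a maximal set $S$ that is independent in all five. Every lane of the ground set is spanned by $S$ in one of the matroids. Hence $q/2\le5\cdot O(N)|S|$, and $|S|=\Omega(b/N)$.

Take node-disjoint paths from centers to the sinks of $S$. These sinks lie outside $X$, so Lemma 4.3 assigns a band to each path. Some band is assigned to a set $S'\subseteq S$ with $|S'|\ge|S|/4$.

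Take node-disjoint paths from the sources of $S'$ in the digraph of this band. Each of them contains all the nodes of a chord formed from arcs of the band. It therefore meets every one of the chosen paths to the sinks of $S'$.

Route each pair of $S'$ along its source path to a node of its own sink path, and then along the sink path, removing any cycles. A node lies on at most one source path and at most one sink path, so the congestion is at most 2. The lanes of $S'$ have distinct sources and so belong to distinct pairs. Since $\beta$ is now a function of $\alpha$, we have routed $\Omega_\alpha(n/N)$ pairs.

It remains to implement the three extremal choices: the subfamily in Section 3.1, the partition in Section 3.2, and the starved and blocked sets in Lemma 3.3. Start with the whole family, the partition into single nodes, and empty sets. The argument applies extremality only to sets that it constructs, using connected components, minimum cuts and Lemma 2.2. If a required conclusion fails for such a set, the corresponding proof exhibits a strictly better choice. We adopt that choice and restart the later steps.

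The subfamily shrinks at most $n$ times. Between such changes, $b\sum_C\varphi(d(C))$ is a polynomially bounded nonnegative integer that decreases with each improvement. For a fixed partition, $e(Y^-)$ and $e(Y^+)$ are polynomially bounded integers that increase. The number of restarts is therefore polynomial. □

## 7 Concluding Remarks

Both logarithmic factors in Theorem 1.1 come from Lemma 2.4, which keeps a single scale of the flow and discards the others. A better ratio seems to require routing several overlapping scales together, as is done for undirected planar graphs in [6, 21]. We do not know whether the integrality gap in planar digraphs is constant with congestion 2. Our hidden constants are very large, and we have not tried to reduce them.

It would also be interesting to extend Theorem 1.1, with congestion 2, to digraphs that exclude a fixed minor. The separator bound holds in that setting [12], but our crossing arguments depend on the embedding.
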